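# Who Can Read the Evidence? Deactivations Can Make Identifying Refund Hunters Cryptographically Hard in Three-Sided Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Agarwal and Ma treat missing-order reports as noisy evidence about which customers and drivers are strategic, and use belief propagation because the full Bayesian posterior appears out of reach. We ask whether it is out of reach on histories that the model itself generates. The answer can depend on something absent from Bayes' rule: whether the platform deactivated anyone while collecting the data.

Our main theorem concerns markets in which merchants also have hidden types. For all fixed rational priors and defect probabilities in $(0,1)$, every inference problem described by a Boolean circuit embeds, with polynomial overhead, in a fixed schedule of orders with a deterministic deactivation policy. If one-way functions exist, then for every $\delta>0$ there are specially constructed markets with $N$ agents in which the posterior classifies $N^{1-\delta}$ designated customers almost perfectly, while every polynomial-time algorithm has accuracy at most $1/2+o(1)$ on them. The cryptographic assumption is necessary.

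In contrast, suppose that nobody is deactivated, the defect probabilities are generic, and every driver and merchant carries a sufficiently large constant load. Then the full posterior can be sampled in polynomial time, with inverse-polynomial expected error, on every such order graph. This covers the schedules of our hardness theorem, as well as the original two-sided market.

## 1 Introduction

A delivery platform that receives a complaint rarely learns what happened. The customer may be lying, the driver may have kept the meal, or the restaurant may have left it out of the bag. Yu, Agarwal and Ma [2026] formalize the problem of assigning blame from such reports. Each customer and driver has a hidden type, and an order is reported when at least one cause of defect is triggered. They regard the Bayesian posterior as the ideal score, set it aside as intractable, and analyze belief propagation (BP) in its place.

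Two features of real platforms lie outside their theory.

- *Merchants.* An order involves a third party whose reliability is also unknown. Their empirical study handles merchants with a plug-in estimate.
- *Deactivations.* Platforms remove accounts in response to reports, so the orders that take place depend on earlier outcomes. Their theorems assume that matching is independent of types.

To a Bayesian, the second feature looks harmless. Decisions based on observed data cancel from the posterior, so the same formula applies with or without them. We show that the second feature, together with the first, can determine whether that formula can be evaluated efficiently.

### 1.1 Our Results

**Model.** We keep the report model of Yu et al. and give merchants a binary type as well. All parameters are known constants, and all types and reports are drawn from the model. A schedule of orders is fixed in advance. The platform's only action is to deactivate agents, which cancels their remaining orders.

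**Main Results.** Our first result (Theorem 1) is that three-sided markets can simulate any inference problem given by a circuit. Let the circuit compute $f(Z)$ and $g(Z)$ from random bits $Z$. We construct a polynomial-size market in which the types of certain customers equal $g(Z)$, and the history reveals $f(Z)$ and nothing else about $Z$, up to an arbitrarily small error. This holds for all priors and defect probabilities. The deactivation policy is deterministic and keeps no secrets.

Consequently, identifying strategic customers can be computationally infeasible even when the history almost determines their types. Such markets exist if and only if one-way functions exist (Corollary 1). The simulation theorem fails with only two sides (Proposition 1).

Our second result (Theorem 2) shows that the deactivations cause this hardness. Assume that the defect probabilities are generic and that drivers and merchants are sufficiently busy. Without deactivations, we sample the joint posterior of all types in polynomial time. The order graph may have short cycles, repeated orders and unbounded degrees, and the priors are arbitrary. For generic parameters, the hard markets can be built on schedules that meet these conditions.

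The policy in Theorem 1 is designed for the proof, and the constants in both theorems are large. The results delimit which guarantees are possible. They do not say that a deployed policy produces hard instances.

### 1.2 Related Work

**Refund hunters and crowdsourcing.** Yu et al. [2026] show that one BP iteration approaches an oracle score as the number of orders per driver grows. Ok et al. [2016] prove BP asymptotically optimal for crowdsourcing on random regular graphs of large constant degree. Theorem 2 concerns the joint posterior on arbitrary graphs, and its error can be made inverse-polynomial while the number of orders per driver stays constant.

**Complexity of Bayesian inference.** The report model is a noisy-OR network. Classical hardness results for Bayesian networks allow worst-case evidence [Cooper, 1990; Dagum and Luby, 1993], which the model may generate with exponentially small probability. For model-generated data, Coja-Oghlan et al. [2022] give low-degree lower bounds in group testing, where pools are large. Gupta et al. [2024] derive hardness of posterior sampling from one-way functions by encoding the function in the prior. Here the prior is a fixed product distribution, and every observation involves three variables through one fixed noisy channel. We know of no earlier hardness result for this setting from a standard assumption. Hardt and Ullman [2014] show that adaptivity creates cryptographic hardness in a different problem, that of answering statistical queries.

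**Computing with unreliable measurements.** The architecture behind Theorem 1 is borrowed from linear-optical quantum computing. There, resources are prepared by repeated trials, joined by measurements that may expose a bit, and protected by parity encoding [Knill et al., 2001; Browne and Rudolph, 2005; Gilchrist et al., 2007]. We also use randomly masked gate tables, in the style of Beaver [1991]. Our contribution is to realize this architecture inside a classical posterior, using only the monotone reports of a delivery market.

**Sampling from warm starts.** Theorem 2 chains warm starts through weak Poincaré inequalities, following El Alaoui et al. [2023] and Huang et al. [2024]. We obtain the inequality from the canonical paths of Jerrum and Sinclair [1989] and a Bhattacharyya bound on clusters, a standard device in coding theory (e.g., Dumer et al. [2015]). Moitra [2019] samples posteriors in noiseless cause networks under degree conditions from the local lemma.

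## 2 Preliminaries

**Model.** The market has sides $s=1,2,3$: customers, drivers and merchants. Drivers and merchants are called *providers*. Each agent $v$ on side $s$ is independently strategic ($x_v=1$) with probability $\phi_s$, and is otherwise straightforward ($x_v=0$). An order involves one agent from each side. Given their types $x_1,x_2,x_3$, it is reported, independently of other orders, with probability

$$\rho(x_1,x_2,x_3)=1-(1-\gamma)\prod_{s}(1-\alpha_sx_s).$$

Omitting merchants gives the *two-sided* market of Yu et al. The parameters $\phi_s,\alpha_s,\gamma$ are fixed rational numbers in $(0,1)$, and constants and polynomials may depend on them. We write $\eta>0$ for the least probability of either outcome under any types. Algorithms may toss coins with rational bias, and $\mathrm{TV}$ denotes total variation distance.

**Schedules and Deactivations.** A *schedule* is a list of orders chosen before the types are drawn. Before each scheduled order, a *deactivation policy* may permanently deactivate agents, as a deterministic function of the outcomes so far. An order takes place if all its parties are active. The *history* $\mathcal H$ lists the orders that took place and their outcomes.

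In a list of orders, let $T_i$ be the number of orders of customer $i$. The *load* of a provider is the sum of $1/T_i$ over the provider's orders, where $i$ is the order's customer. It measures how many customers' worth of business the provider handles. A three-sided list is *$d$-busy* if every provider has load at least $d$. A two-sided list is *$d$-busy* if every driver has at least $d$ orders.

**Bayesian Approach.** Let $y_e\in\{0,1\}$ indicate whether order $e$ was reported, and let $x_e$ denote its parties' types. Under every policy, the posterior is

$$\pi_{\mathcal H}(x)\ \propto\ \mathbb P(x)\prod_{e\in\mathcal H}\rho(x_e)^{y_e}\bigl(1-\rho(x_e)\bigr)^{1-y_e}.\tag{1}$$

The policy affects only which histories are likely. The next example shows why hard posteriors are difficult to obtain from likely histories.

**Example 1.** Suppose that we observe the sum of two fair bits. If it is 1, the bits are tied together and both remain hidden. If it is 0 or 2, both are exposed. A chain of $k$ such observations stays hidden with probability only $2^{-k}$. A hardness construction must correlate many agents while preventing this exposure from spreading.

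## 3 Inference with Deactivations

### 3.1 Universality of Three-Sided Markets

Let $|C|$ denote the number of inputs, gates and outputs of a Boolean circuit $C$ with fan-in at most two.

**Theorem 1 (Universality).** *Consider the three-sided market with any fixed parameters, and fix an integer $d\ge1$. Let $C$ compute a pair of bit strings $(f(z),g(z))$, and let $\varepsilon\in(0,1/2)$. In time $\mathrm{poly}(|C|/\varepsilon)$ one can construct a schedule, a deactivation policy and a randomized algorithm $\mathrm{Sim}$, the last two also running in time $\mathrm{poly}(|C|/\varepsilon)$, with the following properties.*

*(i) The policy ends by announcing a string $w$ and naming one customer for each bit of $g$. If $x^*$ is the vector of their types and $Z$ is uniform, then*

$$\mathrm{TV}\Bigl((\mathcal H,\,w,\,x^*),\ \bigl(\mathrm{Sim}(f(Z)),\,f(Z),\,g(Z)\bigr)\Bigr)\le\varepsilon.\tag{2}$$

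*(ii) The schedule is $d$-busy. Every history that the policy can produce is $d$-busy, and in it no two agents share more than one order.*

By (2), inferring $x^*$ from the history is equivalent to inferring $g(Z)$ from $f(Z)$, both statistically and computationally. Of the three assumptions of Yu et al., correct parameters and at most one order per pair both hold here. Only independence of the realized matching from the types is lost.

The proof is in Appendix A.1 and has three main steps.

1. By retaining groups with suitable outcomes, the platform obtains a merchant whose type is the NAND of the types of a customer and a driver.
2. It attaches calibrated intermediaries to these agents. Orders between intermediaries reveal the sum of two hidden types and nothing more, even when the sides have different defect probabilities.
3. It stores each bit of the computation as the parity of logarithmically many types. The exposures of Example 1 then reveal only random shares.

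### 3.2 Hardness of Identification

A polynomial-time computable function is *one-way* if every randomized polynomial-time algorithm inverts it on a random input with negligible probability. A family of markets indexed by $\kappa$ is *efficient* if its schedules and policies can be generated and run in time $\mathrm{poly}(\kappa)$.

**Corollary 1.** *Fix any three-sided parameters, an integer $d\ge1$, and $\delta\in(0,1)$. The following are equivalent.*

*(a) One-way functions exist.*

*(b) There is an efficient family of markets satisfying Theorem 1(ii), with $N\to\infty$ agents, whose policies name at least $N^{1-\delta}$ customers such that:*

- *thresholding the posterior marginals at $1/2$ classifies an expected fraction $1-o(1)$ of them correctly;*
- *every randomized polynomial-time algorithm given $\mathcal H$ classifies an expected fraction at most $1/2+o(1)$ of them correctly.*

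The bound applies to BP run for polynomially many iterations, and to any efficient improvement of it. The next statement shows why the construction needs merchants.

**Proposition 1.** *In the two-sided market, under every policy and history, the types of any two customers have nonnegative posterior covariance. In particular, Theorem 1(i) fails for two-sided markets.*

Both statements are proved in Appendix A.2.

## 4 Inference without Deactivations

**Assumptions.** The algorithm in this section relies on three conditions.

- (B1) Nobody is deactivated, so the whole schedule takes place.
- (B2) The defect probabilities are *generic*: different type patterns give different values of $\rho$. With two sides, this says that $\alpha_1\ne\alpha_2$.
- (B3) The schedule is $d_0$-busy, for a constant $d_0$ depending only on the parameters.

The algorithm adds orders one at a time and maintains a posterior sample. At each stage it integrates out certain *light* agents, who have few orders, and updates the remaining *core* agents in random clusters. These sets and the cluster distribution $q$ are defined in Appendix A.3. We write $x^S$ for $x$ with the types in $S$ flipped.

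**Algorithm 1: A Sequential Posterior Sampler**

*Input:* a history with $M$ orders, and an integer $t$.

1. Sort the orders as in Claim 5. Draw all types from the prior.
2. For $j=1,\dots,M$, let $\pi$ be the posterior of the core types given the first $j$ orders, and do the following.
   - Repeat $t$ times: with probability $1/2$ do nothing; otherwise draw $S\sim q$, and replace the core types $x$ by $x^S$ with probability $\min\{1,\pi(x^S)/\pi(x)\}$.
   - Redraw the light types from their posterior given the core types and the first $j$ orders.
3. Return all types.

**Theorem 2 (Tractability).** *Consider a two-sided or three-sided market with any fixed parameters satisfying (B2). There is a constant $d_0$ such that, on every schedule with $N$ agents and $M$ orders satisfying (B1) and (B3), Algorithm 1 with a suitable $t=O((NM/\varepsilon)^4)$ has an output law $\hat\pi_{\mathcal H}$ satisfying*

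$$\mathbb E\,\mathrm{TV}(\hat\pi_{\mathcal H},\pi_{\mathcal H})\le\varepsilon.$$

*Its running time is polynomial in $N$, $M$ and $1/\varepsilon$.*

The proof, in Appendix A.3, shows that the truth and a posterior sample typically differ only on clusters that $q$ proposes with inverse-polynomial probability.

Now take generic parameters, assume that one-way functions exist, and set $d=d_0$ in Corollary 1. If the resulting schedule runs in full, its posterior can be sampled in polynomial time. If the policy cancels some of its orders, no efficient algorithm can approximate the posterior marginals of the named customers.

## 5 Concluding Remarks

Deactivations leave the posterior formula unchanged, yet in a three-sided market they can move its evaluation from polynomial time to cryptographic hardness. Unless one-way functions do not exist, a guarantee that an efficient score matches the posterior for every customer must therefore restrict how the data were collected. Correct parameters, busy providers and the absence of repeat matches do not suffice.

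Three questions remain. Our hard customers form a vanishing fraction of the market, so we obtain no constant gap in market-wide accuracy. Proposition 1 rules out our simulation with two sides, but does not provide an algorithm there. Finally, we do not know whether simple policies, such as thresholding report rates, preserve tractability.

## A Proofs

### A.1 Proof of Theorem 1

We work through three idealized models.

- **Gate model.** A procedure may request a *gate*: three new hidden bits $(a,b,c)$, where $a,b$ are independent fair bits and $c=1-ab$. The bit $a$ belongs to a customer. A *sum test* on two hidden bits reveals their integer sum. Each bit may be tested at most three times.
- **Tuned model.** A procedure may request a new agent on any side, with an independent type and any rational prior. It may place an order between two of its agents on different sides, at most once per pair. The third party to the order is straightforward.
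- **Pair model.** Orders are as in the tuned model, but a new agent on side $s$ must have odds $\omega_s(1-\alpha_s)^j$ of being strategic, for a requested integer *level* $j\ge1$. Here $\omega_1=\phi_1/(1-\phi_1)$, and $\omega_s=(1-\alpha_s)^d\phi_s/(1-\phi_s)$ for $s=2,3$.

Procedures are deterministic and see only the results of their operations, which form the *transcript*. They end by announcing a string and naming customers. A procedure has *error* $\varepsilon$ if some simulator satisfies (2), with the transcript in place of $\mathcal H$. Its *cost* bounds its running time and that of the simulator. In the pair model, the cost must also be at least $e^j$ for every requested level $j$.

**Repeated trials.** We will often run a fixed list of operations on new agents or gates, and accept only if the results equal a prescribed list. After a failure, those agents are never used again and we start over. If the acceptance probability is at least $p$, then $\lceil p^{-1}\log(1/\delta)\rceil$ trials suffice, except with probability $\delta$. In that case the procedure stops with an arbitrary output. For a list of $R$ orders, we may take $p=\eta^R$.

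Given the results of all the trials, the accepted bits follow their prior conditioned on the prescribed results, independently of all other hidden bits. In particular, their law does not depend on the failed trials. A simulator can therefore generate this part of the transcript by running trials on hidden bits of its own.

#### A.1.1 Circuits from Gates

**Claim 1.** *The gate model has a procedure with error $\varepsilon$ and cost $\mathrm{poly}(|C|/\varepsilon)$.*

*Proof.* **Small circuits.** To *connect* an existing bit $u$ to the input $a$ of a new gate, test $u+a$ and prescribe the result 1. This result has probability $1/2$ whatever the earlier bits are. Conditioning on it sets $a=1-u$ and leaves the law of the earlier bits unchanged.

Connecting one input thus computes NOT. Connecting $u,u'$ to the two inputs computes $c=u\vee u'$. A bit needs at most one test to be created and has two left, so trees of negations provide copies. An unconnected input is a fair random bit.

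Hence any circuit of size $k$ on fair random inputs can be realized with $O(k)$ connections, with its outputs on distinct customer bits that each have a test left. All connections succeed with probability $2^{-O(k)}$. Repeated trials therefore prepare the exact output law at cost $2^{O(k)}\log(1/\delta)$.

**Sharings.** A *sharing* of a bit $u$ is a vector $(u_1,\dots,u_\ell)$ that is uniform subject to $u_1\oplus\dots\oplus u_\ell=u$. To *compare* two sharings, of $u$ and $u'$, that are independent given these bits, test $u_i+u'_i$ for every $i$. The results are equivalent to the bits $e_i=u_i\oplus u_i'$, together with $u_i$ at the positions where $e_i=0$. They determine $u\oplus u'$.

Given $u,u'$, the vector $e$ is uniform with parity $u\oplus u'$ and is independent of $(u_i)$. It vanishes with probability at most $2^{1-\ell}$. Otherwise the exposed $u_i$ form a proper subset of the sharing, so they are independent fair bits. Thus the results can be simulated from $u\oplus u'$ alone, with error at most $2^{1-\ell}$.

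**Blocks.** Enlarge $C$ by a constant factor so that every node is used at most twice, counting uses as an output, and every output has its own gate. Prepare the following independent blocks.

- For each input of $C$: a fair bit and two sharings of it. These fair bits form $Z$.
- For each gate computing $\chi:\{0,1\}^k\to\{0,1\}$, $k\le2$: a uniform mask $a\in\{0,1\}^k$, a sharing of each coordinate of $a$, and, for every $\sigma\in\{0,1\}^k$, the customer bit $c_\sigma=\chi(a\oplus\sigma)$ with two sharings of it.
- For each bit of $f$: a sharing of 0.

All sharings use independent randomness. Each block is the output of a circuit of size $O(\ell)$.

**Evaluation.** Process the gates of $C$ in topological order. Suppose that a gate's true input is $u\in\{0,1\}^k$. Compare an unused sharing of each coordinate of $u$ with the sharing of the corresponding coordinate of the mask. This reveals $\sigma=u\oplus a$. Since $c_\sigma=\chi(u)$, the two sharings of $c_\sigma$ represent the gate's output.

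At the end, compare each output of $f$ with a sharing of 0 and announce the results. For each output of $g$, name the customer holding the selected $c_\sigma$. If all preparations succeeded, the announcement is $f(Z)$ and the named types are $g(Z)$.

Each mask is fresh, so the revealed vectors $\sigma$ are jointly uniform and independent of $Z$. Each sharing is compared at most once. The simulator can therefore sample the preparation transcripts and the vectors $\sigma$, and then simulate every comparison from these vectors and $f(Z)$. The error is $O(|C|)(2^{-\ell}+\delta)$. Take $\ell=\log_2(|C|/\varepsilon)+O(1)$ and $\delta=2^{-\ell}$. ∎

#### A.1.2 Gates from Tuned Agents

**Claim 2.** *A gate-model procedure with cost $W$ and error $\varepsilon$ yields a tuned-model procedure with cost $\mathrm{poly}(W/\varepsilon)$ and error $2\varepsilon$.*

*Proof.* A reported order between types $u,v$ on sides $s\ne s'$ has likelihood

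$$P(u,v)=1-(1-\gamma)(1-\alpha_su)(1-\alpha_{s'}v).\tag{3}$$

As a $2\times2$ matrix, $P$ has positive entries and determinant $-(1-\gamma)\alpha_s\alpha_{s'}<0$. Any such matrix equals $e^{-Juv}$, for some $J>0$, times a function of $u$ and a function of $v$. Factors depending on a single agent can be replaced by arbitrary positive ones through the choice of that agent's prior.

**The gate.** Join two agents on different sides by a path of three reported orders. The path alternates between their sides and passes through two new agents with fair priors. Summing over these two types gives a positive matrix proportional to $PP^{\mathsf T}P$, whose determinant is negative. Each path therefore contributes a factor $e^{-J'uv}$, where $J'>0$ depends only on the two sides. Parallel paths add these coefficients without repeating a pair.

Take a customer, a driver and a merchant, with types $a,b,c$. Given $A\ge1$, use $O(A)$ paths and suitable priors to make their posterior proportional to $e^{-Q}$, where

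$$Q=A_1\bigl(ab-(1-c)\bigr)+A_2(1-a)(1-c)+A_3(1-b)(1-c),$$

with $A_1\ge A$ and $A_2,A_3\ge2A_1$. This is possible because the quadratic part of $Q$ is $A_1ab+A_2ac+A_3bc$.

If $c=1$, then $Q=A_1ab$. If $c=0$, then $Q=0$ for $a=b=1$ and $Q\ge A_1$ otherwise. So $Q$ vanishes on the four states with $c=1-ab$ and is at least $A$ on the other four. The posterior is within $e^{-A}$ of an ideal gate.

**Probes.** Give each of the three agents $3L$ new *probes* on each of the other two sides. Each probe is joined to its owner by one reported order. Given the owners' types, the probes are independent. By choosing a probe's prior, we can make its conditional odds $\lambda e^{-Ju}$ for any $\lambda>0$, where $u$ is its owner's type. Summing over a probe contributes a function of $u$ alone, which we offset in the owner's prior. The law of $(a,b,c)$ is then unchanged.

For a probe of type $X$ on side $s'$, let

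$$m(u)=\mathbb E[1-\alpha_{s'}X\mid u]=1-\alpha_{s'}\frac{\lambda e^{-Ju}}{1+\lambda e^{-Ju}}.$$

The ratio $m(1)/m(0)$ exceeds 1, is continuous in $\lambda$, and tends to 1 as $\lambda\to0$. Hence there is a rational $\xi>1$ such that, for each of the six ordered pairs of sides, some $\lambda$ makes the ratio exactly $\xi$. Fix these values, so that $m(u)=m(0)\xi^u$ for every probe.

The gate and its probes require $O(A+L)$ prescribed outcomes. We prepare them together by repeated trials.

**Sum tests.** To test $u+u'$, choose two different sides, one carrying probes of $u$ and one carrying probes of $u'$. This is possible since each bit has probes on two sides. Match $L$ unused probes of $u$ with $L$ unused probes of $u'$, and place one order for each pair. Given all gate bits and the past, these orders are independent, and each is unreported with probability

$$(1-\gamma)\,m(0)\,m'(0)\,\xi^{\,u+u'},$$

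where $m'$ refers to the probes of $u'$. Their outcomes can thus be simulated exactly from $u+u'$. The three possible probabilities differ by constants, so Hoeffding's inequality recovers $u+u'$ except with probability $2e^{-\Omega(L)}$.

Take $A,L=O(\log(W/\varepsilon))$ large enough, and allow $\mathrm{poly}(W/\varepsilon)$ trials per gate. Except with probability $\varepsilon/2$, the run couples to the gate-model run, with every gate ideal and every sum decoded correctly. The new simulator extends the old transcript by the preparation trials and the probe outcomes. The required priors are explicit algebraic numbers. Rounding them to inverse-polynomial precision adds at most $\varepsilon/2$, by a union bound over all requested agents. ∎

#### A.1.3 Tuning an Agent

**Claim 3.** *A tuned-model procedure with cost $W$ and error $\varepsilon$ yields a pair-model procedure with cost $\mathrm{poly}(W/\varepsilon)$ and error $2\varepsilon$.*

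*Proof.* Let $\delta$ be a small constant multiple of $\varepsilon/W$. Consider a request for prior $\theta$ on side $s$. Changing $\theta$ by at most $\delta$, assume that $\Lambda=\operatorname{logit}\theta$ satisfies $|\Lambda|\le\log(1/\delta)$.

Take a level-1 agent $v$ on side $s$, with log-odds $\Lambda_0$. We give it orders with new partners on a fixed side $s'\ne s$, using each partner once. An unreported order lowers its log-odds by $\beta=-\log(1-\alpha_s)>0$. A reported order with a partner of prior $p$ raises them by

$$G(p)=\log\frac{P(1,p)}{P(0,p)}>0,\qquad\text{where}\qquad G'(p)=-\frac{(1-\gamma)\alpha_s\alpha_{s'}}{P(1,p)P(0,p)}.$$

The derivative is bounded between two negative constants. If $p_j$ is the prior of a level-$j$ partner, then $\Delta_j=G(0)-G(p_j)$ is decreasing and is $\Theta((1-\alpha_{s'})^j)$. Consequently there is a constant $c_0>0$ such that every $z\in(0,2\beta]$ has a level $j$ with

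$$c_0z\le\Delta_j\le z/2.\tag{4}$$

Indeed, the least $j$ with $\Delta_j\le z/2$ works.

Choose $R=O(\log(1/\delta))$ so that $\Lambda_0+RG(0)\ge\Lambda+\beta$ and $2\beta(1-c_0)^R\le\delta$. Choose an integer $U\ge0$ such that

$$z_0=\Lambda_0+RG(0)-U\beta-\Lambda\in[\beta,2\beta).$$

For $i=1,\dots,R$, apply (4) to $z_{i-1}$ to obtain $j_i$, and put $z_i=z_{i-1}-\Delta_{j_i}$. Then $2^{-i}\beta\le z_i\le2\beta(1-c_0)^i$. It follows that $U$ and all the levels $j_i$ are $O(\log(1/\delta))$.

Prescribe $R$ reported orders with partners of levels $j_1,\dots,j_R$, and $U$ unreported orders with level-1 partners. On acceptance, $v$ has log-odds $\Lambda+z_R$, so its probability of being strategic is within $\delta$ of $\theta$. The acceptance probability is at least $\eta^{R+U}=\delta^{O(1)}$.

Answer every request in this way, by repeated trials. A union bound over at most $W$ requests couples the two runs except with probability $\varepsilon$. The simulator generates the additional trials itself. ∎

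#### A.1.4 Implementation by Deactivations

**Claim 4.** *A pair-model procedure with cost $W$ and error $\varepsilon$ yields a schedule and policy satisfying Theorem 1(ii), with cost $\mathrm{poly}(W/\varepsilon)$ and error $2\varepsilon$.*

*Proof.* A *cell of level $j$* is built around one agent, its *candidate*. The candidate has $j$ orders, each with two new partners. Each provider among these $2j+1$ agents is also placed in its own group of $d$ drivers and $d$ merchants, whose other members are new. Every driver–merchant pair in a group has one order, with a new customer. Different cells share no agents, and only candidates appear in orders outside their cells.

A cell is *clean* if none of its orders is reported. This has probability at least $\eta^{O(j)}$, since $d$ is fixed. The likelihood of an unreported order factorizes over its parties. So the candidate of a clean cell has odds exactly $\omega_s(1-\alpha_s)^j$, independently of other cells.

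The schedule contains two kinds of cells.

- *Working cells.* For each side and each level $j\le\log W$, include enough cells that, except with total probability $\varepsilon/3$, at least $W$ of each kind are clean.
- *Filler cells.* Choose $j_0=O(\log(W/\varepsilon))$ so that a clean candidate of level $j_0$ is strategic with probability at most $\varepsilon/(3W)$. For each step $k\le W$ and each pair of working candidates on different sides, reserve a pool of level-$j_0$ cells with candidates on the third side. Make the pools large enough that, except with total probability $\varepsilon/3$, each contains a clean cell.

Polynomially many cells suffice. The schedule begins with all orders inside cells. Then, for each step $k$, it lists every pair of working candidates on different sides together with every filler reserved for that pair and step.

The policy runs the pair-model procedure, answering its requests with unused clean working candidates. To place the procedure's $k$th order, it deactivates all fillers of step $k$, except one clean filler reserved for the desired pair. When the procedure ends, or a required clean cell is unavailable, it deactivates all remaining fillers.

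Given the cell outcomes, a chosen filler's type is independent of the run so far. Hence all chosen fillers are straightforward except with probability $\varepsilon/3$. The run therefore couples to the pair-model run except with probability $\varepsilon$. The simulator samples the cell outcomes itself and appends the simulated pair orders.

Every provider has $d$ customers who appear in only one scheduled order, and these orders always take place. Thus the schedule and every history are $d$-busy. No pair repeats within a cell, each filler serves at most once, and the procedure never repeats a pair. This proves (ii). ∎

*Proof of Theorem 1.* Apply Claim 1 with error $\varepsilon/8$, followed by Claims 2, 3 and 4. Each construction is explicit and increases the cost polynomially. ∎

### A.2 Proofs of Corollary 1 and Proposition 1

We use two published results.

- If one-way functions exist, there is a polynomial-time map $\Gamma:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ whose output on a uniform input no polynomial-time algorithm distinguishes from uniform with non-negligible advantage [Håstad et al., 1999].
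- If they do not exist, then for every polynomial-time samplable family of pairs $(X_\kappa,Y_\kappa)$, some polynomial-time algorithm samples $X_\kappa$ given $Y_\kappa$ with expected total variation error at most $1/\kappa$, for infinitely many $\kappa$ [Impagliazzo and Luby, 1989].

*Proof of Corollary 1.* Assume (a). Let $Z=(b,\sigma,y)$ consist of a bit, a $\kappa$-bit string and a $2\kappa$-bit string. Put $g(Z)=b$. Let $f(Z)=\Gamma(\sigma)$ if $b=1$, and $f(Z)=y$ otherwise. Apply Theorem 1 with $\varepsilon=1/\kappa$.

Flagging the named customer exactly when $w$ is in the range of $\Gamma$ errs with probability at most $2^{-\kappa}+1/\kappa$. Thresholding the posterior is at least as accurate. On the other hand, composing any polynomial-time classifier with $\mathrm{Sim}$ gives an efficient predictor of $b$ from $f(Z)$. By (2) and pseudorandomness, the classifier has accuracy at most $1/2+o(1)$.

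If this market has $N_1$ agents, take $K=(\kappa N_1)^{\lceil1/\delta\rceil}$ disjoint copies. Then $N=KN_1$ and $K\ge N^{1-\delta}$. A classifier for all copies gives one for a single copy with the same expected accuracy: insert that copy at a random position and generate the others. This proves (b).

Conversely, suppose that (b) holds and (a) fails. The types and history of an efficient family are polynomial-time samplable. So for infinitely many $\kappa$, an efficient algorithm samples the posterior with error $1/\kappa$. If a customer has posterior probability $p$, a posterior sample misclassifies that customer with probability $2p(1-p)\le2\min\{p,1-p\}$. The algorithm therefore has accuracy $1-o(1)$ along these $\kappa$, contradicting (b). ∎

*Proof of Proposition 1.* In (1), unreported orders contribute single-agent factors. By (3), a reported order contributes such factors times $e^{-Juv}$ with $J>0$. After replacing every driver type $v$ by $1-v$, the posterior is log-supermodular. Under a positive log-supermodular law on $\{0,1\}^N$, increasing functions have nonnegative covariance [Fortuin et al., 1971]. This gives the first statement.

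Now take $f$ constant and $g(z)=(z,1-z)$. Then (2) would make the expected posterior covariance of the two named customers $-1/4+O(\varepsilon)$, which is impossible for small $\varepsilon$. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Constants and Records

Consider one order, and average the types of any subset of its parties over their priors. By (B2), two different assignments to the remaining parties give different report probabilities $p,p'$. There are finitely many cases, so some constant $h>0$ always satisfies

$$\sqrt{pp'}+\sqrt{(1-p)(1-p')}\le e^{-h}.\tag{5}$$

Choose, in this order, a rational $p_1\in(0,1)$, an integer $D$, a rational $p_2\in(0,1)$ and an integer $d_1$ such that

$$(1-p_1)^3\ge e^{-h/4},\quad e^{-hD/4}\le p_1^2,\quad(1-p_2)^{2D^2}\ge e^{-h/4},\quad e^{-hd_1/(8D)}\le(p_1p_2)^2.\tag{6}$$

Set $d_0=2d_1$.

Call a set of orders *admissible* if either the customers or the merchants can be designated the *flexible* side so that both of the following hold.

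- If merchants are flexible, every customer has at most one order.
- Among providers outside the flexible side, all but at most one have either no orders or at least $d_1$ orders. We call the providers outside the flexible side *anchors*.

**Claim 5.** *A $d_0$-busy schedule can be sorted in polynomial time, without using its outcomes, so that every prefix is admissible.*

*Proof.* With two sides, sort by driver and make customers flexible.

With three sides, each customer contributes at most 2 to the total load. So any $k$ providers together serve at least $kd_0/2=kd_1$ customers. By Hall's theorem, we can assign $d_1$ of its customers to each provider, with no customer assigned twice. A matching algorithm finds this assignment. Select one order for each assigned pair, and list the selected orders first, sorted by driver. These prefixes are admissible with merchants flexible. Afterwards every provider has at least $d_1$ orders, so all later prefixes are admissible with customers flexible. ∎

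Fix an admissible prefix. An agent on the flexible side is *light* if it has at most $D$ orders, and *heavy* otherwise. When merchants are flexible, all customers are also light. The *core* consists of the heavy agents and the anchors.

The orders of each light agent on the flexible side form one *record*. Every other order is a record by itself. Each light agent appears in at most one record, so the records' outcomes are independent given the core types. Write $L_r(y\mid x)$ for the probability of outcome $y$ on record $r$, given core types $x$. A record has at most $D$ orders, so this is computable in constant time.

Two core agents are *adjacent* if they share a record. For a set $S$ of core agents, let $F(S)$ be the set of records involving a member of $S$. Let $\pi$ be the posterior of the core types given the prefix. The *disagreement components* of two core configurations are the connected components of the set on which they differ.

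#### A.3.2 Disagreement Clusters

**Claim 6.** *Let $X$ be the true core types, and let $X'$ be a conditionally independent draw from $\pi$. Any connected set $S$ is a disagreement component of $(X,X')$ with probability at most $e^{-h|F(S)|}$.*

*Proof.* Fix $X=x$ and the outcomes. If $S$ is a disagreement component of $(x,x')$, then $x'$ agrees with $x^S$ on $S$ and on every record in $F(S)$. Hence

$$\frac{\pi(x')}{\pi((x')^S)}=\frac{\pi(x^S)}{\pi(x)}=:\zeta.$$

Since flipping $S$ is injective, the conditional probability of the event is at most $\min\{1,\zeta\}\le\sqrt\zeta$. By (B1), the records are fixed in advance, and so

$$\mathbb E\sqrt\zeta=\sum_x\sqrt{\mathbb P(x)\mathbb P(x^S)}\prod_{r\in F(S)}\sum_y\sqrt{L_r(y\mid x)L_r(y\mid x^S)}.$$

By Cauchy–Schwarz, each inner sum can only increase if we retain just one order involving a member of $S$. It is therefore at most $e^{-h}$, by (5). Finally, $\sum_x\sqrt{\mathbb P(x)\mathbb P(x^S)}\le1$. ∎

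We now define $q$. Within each record, link each pair of core agents independently, with probability $p_1$ if the record has one order and $p_2$ otherwise. Choose a uniformly random core agent, and let $S$ be its component under these links. Then $q$ is the law of $S$.

**Claim 7.** *Let $K=(p_1p_2)^{-2}$. For every $\tau>0$, the probability that $(X,X')$ has a disagreement component $S$ with $q(S)<\tau$ is at most $KN^2\tau$.*

*Proof.* Let a connected set $S$ contain $k_1$ heavy agents and $k_2$ anchors, and put $F=|F(S)|$. Fix a spanning tree of possible links on $S$. Links in records with several orders join only anchors, so the tree has at most $k_2$ such links. The proposal equals $S$ if it starts in $S$, all tree links are present, and all other links in $F(S)$ are absent. A record has at most 3 possible links if it has one order, and at most $2D^2$ otherwise. By (6),

$$Nq(S)\ge p_1^{k_1}(p_1p_2)^{k_2}e^{-hF/4}.$$

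Each order of a heavy agent is its own record, and heavy agents share no orders. Hence $F\ge Dk_1$. All but at most one of the anchors in $S$ have at least $d_1$ orders, and a record contains at most $2D$ order–anchor incidences. Hence $F\ge d_1\max\{k_2-1,0\}/(2D)$. Applying each bound to one factor $e^{-hF/4}$ gives

$$e^{-hF/2}\le Kp_1^{2k_1}(p_1p_2)^{2k_2}.$$

Therefore $e^{-hF}\le KN^2q(S)^2$. By Claim 6, the required probability is at most $KN^2\sum_{S:\,q(S)<\tau}q(S)^2\le KN^2\tau$. ∎

#### A.3.3 Putting It Together

Fix the outcomes. Call a pair $(x,x')$ *good* if all its disagreement components have $q(S)\ge\tau$. Let $B$ be the $\pi\otimes\pi$ probability of the other pairs. Given the outcomes, $(X,X')$ has law $\pi\otimes\pi$, so Claim 7 gives $\mathbb EB\le KN^2\tau$.

The inner step of Algorithm 1 is a lazy Markov chain $\mathsf P$, reversible with respect to $\pi$. Its Dirichlet form is

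$$\mathcal E(\psi)=\frac14\sum_{z,S}q(S)\min\{\pi(z),\pi(z^S)\}\bigl(\psi(z)-\psi(z^S)\bigr)^2.$$

**Claim 8.** *Every function $\psi$ with values in $[0,1/\eta]$ satisfies*

$$\operatorname{Var}_\pi\psi\le\frac{2N}{\tau}\,\mathcal E(\psi)+\frac{B}{\eta^2}.$$

*Proof.* Join each good pair by flipping its disagreement components in order of their least-indexed agents. This path has at most $N$ steps.

Suppose that the path uses $z\to z^S$, and put $\tilde z=x\oplus x'\oplus z$. Each record meets at most one disagreement component. So on each record, and at each agent, $(z,\tilde z)$ equals $(x,x')$ or $(x',x)$. It follows that $\pi(x)\pi(x')=\pi(z)\pi(\tilde z)$.

The triple $(z,S,\tilde z)$ determines the disagreement set, the components preceding $S$, and hence $(x,x')$. The pairs using this step therefore have total probability at most $\pi(z)$. The same encoding at $z^S$ bounds the total by $\pi(z^S)$.

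Now write $\operatorname{Var}_\pi\psi=\frac12\sum_{x,x'}\pi(x)\pi(x')(\psi(x)-\psi(x'))^2$. By Cauchy–Schwarz along each path, the good pairs contribute at most $2N\mathcal E(\psi)/\tau$. The other pairs contribute at most $B/\eta^2$. ∎

*Proof of Theorem 2.* Suppose first that stage $j$ starts from the exact posterior for the first $j-1$ orders. The new order has likelihood in $[\eta,1]$. So the initial law of the core has density $\psi_0\le1/\eta$ relative to $\pi$.

After $t$ steps, the density is $\psi_t=\mathsf P^t\psi_0$, which also takes values in $[0,1/\eta]$. The spectrum of $\mathsf P$ lies in $[0,1]$, where $\lambda^{2t}(1-\lambda)\le1/(2t)$. Thus $\mathcal E(\psi_t)\le1/(2t\eta^2)$. Claim 8 with $\tau=t^{-1/2}$ gives

$$\mathbb E\operatorname{Var}_\pi\psi_t\le\frac{N+KN^2}{\eta^2\sqrt t}.$$

The total variation distance from $\pi$ is at most $\frac12\sqrt{\operatorname{Var}_\pi\psi_t}$, so its expectation is $O(Nt^{-1/4})$. Redrawing the light types from their exact conditional law adds no error.

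For fixed outcomes, each stage is a Markov kernel, and so it does not increase the error inherited from earlier stages. The expected final error is therefore $O(MNt^{-1/4})$, which is at most $\varepsilon$ for a suitable $t=O((NM/\varepsilon)^4)$. Drawing $S$, evaluating $\pi(x^S)/\pi(x)$ and redrawing the light types involve only priors and constant-size records, so each takes polynomial time. ∎
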